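# Structured signal recovery from intensities: Local sample complexity barriers for Projected Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected Wirtinger Flow (PWF) recovers a structured signal from Gaussian quadratic measurements once it is started near the signal. Soltanolkotabi proved that roughly $m_0$ measurements suffice, where $m_0$ is the squared Gaussian width of the descent cone. His guarantee covers every constraint set when the algorithm fits amplitudes, but only convex sets when it fits intensities. We show that this restriction cannot be removed, and we determine the cost of every power loss in between.

If PWF fits the $p$th powers of the amplitudes, its worst-case local sample complexity has order exactly $m_0^p$ for $1\le p<2$. For $p\ge2$, which includes intensities, no number of measurements suffices: a constraint set with three points defeats the algorithm. Both lower bounds hold for every step size rule, including exact line search. For $s$-sparse signals, we show that intensity-based PWF with hard thresholding and a constant step size has local sample complexity $s^2$, up to logarithmic factors.

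## 1 Introduction

A detector that records only intensities returns, for an unknown signal $x\in\mathbb R^n$, the numbers
$$y_i=\langle a_i,x\rangle^2,\qquad i=1,\dots,m.$$
Recovering $x$ up to sign is the real form of the phase retrieval problem of diffraction imaging. Measurements are expensive, so one would like prior structure to reduce their number. About $s\log(n/s)$ generic measurements determine an $s$-sparse signal, whereas the standard tractable methods use about $s^2$.

Soltanolkotabi [1] showed that this gap disappears near the signal. He analyzed projected gradient descent for two least squares losses. The loss on amplitudes $\sqrt{y_i}$ works with any constraint set and $O(m_0)$ measurements. The loss on intensities $y_i$ works with any convex constraint set and $O(m_0\log n)$ measurements.

One combination is left open: the intensity loss with a nonconvex constraint. This is the combination used by hard-thresholded Wirtinger Flow. The paper [1] lists convexity as a drawback of its intensity theorem, and it warns against ranking the two losses by a logarithmic factor.

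We show that the difference between the losses is far more than logarithmic. The table gives the number of measurements for local convergence. The bold entries are new, and the others are the upper bounds of [1].

| Quantity fitted | Convex sets | All closed sets | $s$-sparse vectors |
|---|---|---|---|
| Amplitude | $m_0$ | $m_0$ | $s\log(en/s)$ |
| Amplitude to the power $p\in(1,2)$ | | **order exactly** $m_0^p$ | |
| Intensity | $m_0\log n$ | **no number suffices** | $s^2$ **up to logarithms, for constant steps** |

## 2 Minimizing power losses with (non)convex constraints

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|x\|=1$. The matrix $A\in\mathbb R^{m\times n}$ has independent standard Gaussian rows $a_i$, and $\xi=Ax$. For $p\ge1$ define
$$\mathcal L_p(z)=\frac1{2pm}\sum_{i=1}^m\big(|\langle a_i,z\rangle|^p-y_i^{p/2}\big)^2 .$$
Then $\mathcal L_1$ and $\mathcal L_2$ are the amplitude and intensity losses of [1].

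Prior knowledge is a closed set $\mathcal K\ni x$, fixed before $A$ is drawn. In [1] it is a sublevel set $\{z:\mathcal R(z)\le\mathcal R(x)\}$ of a regularizer. Every closed set containing $x$ has this form, with $\mathcal R$ the distance to the set. PWF starts from $z_0\in\mathcal K$ and iterates
$$z_{\tau+1}\in\mathcal P_{\mathcal K}\big(z_\tau-\mu_\tau\nabla\mathcal L_p(z_\tau)\big),\qquad \mu_\tau\ge0,$$
where $\mathcal P_{\mathcal K}$ gives the set of nearest points. The algorithm in [1] begins with a plain projection, which leaves a feasible start unchanged.

## 3 Measures of sample size and of failure

**Definition 3.1.** The Gaussian width of $T\subset\mathbb R^n$ is $\omega(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, with $g$ standard Gaussian. Let $\mathcal C$ be the smallest closed cone, not necessarily convex, that contains $\mathcal K-x$. Following [1], put $m_0=\omega^2(\mathcal C\cap\mathcal B^n)$, where $\mathcal B^n$ is the unit ball.

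The guarantees in [1] are uniform: on one event of high probability, PWF converges from every start in a fixed neighborhood of $x$. The following object rules out such a guarantee.

**Definition 3.2.** A *trap* is a nonempty finite set $\mathcal S\subset\mathcal K\setminus\{\pm x\}$ such that
$$\mathcal P_{\mathcal K}\big(z-\mu\nabla\mathcal L_p(z)\big)\subset\mathcal S\qquad\text{for all }z\in\mathcal S\text{ and all }\mu\ge0 .$$

PWF never leaves a trap, even if its step sizes are chosen with knowledge of $x$.

## 4 Theoretical limits for Projected Wirtinger Flows

### 4.1 Intensity-based flows with nonconvex regularizers

Our first result shows that the intensity theorem of [1] does not extend to all nonconvex regularizers, whatever radius, sample size and step sizes are allowed.

**Theorem 4.1.** *Let $p\ge2$, $r\in(0,1]$ and $n\ge2$. There is an equilateral triangle $\mathcal K=\{x,z_+,z_-\}$ with side at most $r$ and $m_0<1$ that has the following property. For every $m$, the set $\{z_+,z_-\}$ is a trap with probability at least $1-C/m$. The constant $C$ depends only on $p$ and $r$.*

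One measurement almost surely identifies $x$ within this set, and the bad starting points do not depend on the data. Yet the probability of failure tends to one as more data are collected.

The cause is conditioning. The expected Hessian of $\mathcal L_p$ at $x$ has condition number $2p-1$, so the best constant step multiplies the error by $1-1/p$. A nonconvex projection can then double it. The intensity loss is exactly critical, and its higher-order terms decide the outcome.

### 4.2 Flows between amplitude and intensity

For $p<2$ the conditioning is acceptable. A second obstruction remains, and it is present for every $p>1$.

**Theorem 4.2.** *Let $p>1$ and $r\in(0,1]$. There are $c,C>0$, depending only on $p$ and $r$, such that the following holds for all $n\ge C$. There is a finite set $\mathcal K\ni x$ of unit vectors within distance $r$ of $x$, with $cn\le m_0\le n$, such that for every*
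$$m\le c\,m_0^p$$
*the set $\mathcal K$ contains a trap with probability at least $1-Ce^{-cm_0}$.*

Here $m_0$ is comparable to $n$, so the required number of measurements is polynomially larger than the ambient dimension. The next theorem shows that the bound is sharp.

**Theorem 4.3.** *Suppose either that $1<p<2$, or that $p>1$ and $\mathcal K$ consists of unit vectors. There are $C,r,\mu>0$ and $\varrho<1$, depending only on $p$, with the following property. If $m\ge Cm_0^p$, then with probability at least $1-C/m$, PWF with constant step $\mu$ satisfies*
$$\|z_\tau-x\|\le\varrho^\tau\|z_0-x\|$$
*for every $z_0\in\mathcal K$ with $\|z_0-x\|\le r$.*

For $p=1$ the corresponding upper bound is the amplitude theorem of [1]. It is matched by any subspace constraint of dimension greater than $m$, which contains other exact solutions near $x$.

The worst-case sample complexity therefore has order $m_0^p$ for $1\le p<2$ and is infinite for $p\ge2$. Amplitude is the only loss in the family for which $O(m_0)$ measurements always suffice. Restricting to the correct norm removes the obstruction of Theorem 4.1, but the intensity loss then still costs order $m_0^2$.

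### 4.3 Intensity-based flows with sparsity constraints

The preceding sets were built to be difficult. We now take $\mathcal K$ to be the set of $s$-sparse vectors, so that the projection is hard thresholding.

**Theorem 4.4.** *Let $p=2$ and let $\mathcal K$ be the set of $s$-sparse vectors.*

*(a) For every $r>0$ there are $c,C>0$ with the following property. Let $x$ have $s$ entries equal to $1/\sqrt s$, and suppose that*
$$n\ge s^2,\qquad s\log^3n\le m\le cs^2 .$$
*With probability tending to one as $s\to\infty$, there are $\hat z,\tilde z\in\mathcal K$ within distance $r$ of $x$ such that:*

- *$\|\hat z\pm x\|\ge c$, and PWF started at $\hat z$ never moves if all $\mu_\tau\le c/\log n$;*
- *PWF started at $\tilde z$ diverges to infinity if all $\mu_\tau\ge Cm/(s\log n)^2$.*

*(b) There are absolute constants $C,r_0>0$ with the following property. If $x\in\mathcal K$ and $m\ge Cs^2\log^2(en/s)$, then with probability at least $1-C/m$, PWF with step $1/4$ satisfies $\|z_\tau-x\|\le0.9^\tau\|z_0-x\|$ for every $z_0\in\mathcal K$ within distance $r_0$ of $x$.*

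The two ranges of step sizes in (a) overlap for large $s$. Hence every constant step size fails, even one tuned to the data. By [1], replacing either the loss by $\mathcal L_1$ or the constraint by an $\ell_1$ ball restores nearly linear sample complexity.

## 5 Discussion and prior art

Wirtinger Flow was introduced in [2]. It is well known that the intensity loss behaves badly at points aligned with one sampling vector. This motivates truncation [3] and the incoherence analysis of [4], and we take the idea of aligning with one row from that literature. The exponent in $m_0^p$ is also familiar from uniform approximation of moments of order $2p$ [5].

Such alignment does not by itself prevent convergence. With a convex constraint, small steps overcome it [1]. The point of Theorems 4.2 and 4.4 is that a nonconvex constraint can remove this remedy.

For sparse signals, nearly quadratic lower bounds are known for convex relaxations [6, 7]. Thresholded intensity flows have guarantees with order $s^2\log n$ measurements [8, 9]. The paper [1] observes that the analysis in [8] needs this many even from a good start, which is a limitation of that analysis. As far as I know, Theorem 4.4 is the first proof of a local quadratic barrier for the hard-thresholded iteration itself. Gaussian width bounds for global minimizers of regularized problems, such as [10], are unaffected.

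The factor two for nonconvex projections is used in [1, 11], and our upper bounds follow that scheme. The better factor $\sqrt3$ for hard thresholding is Foucart's [12]. Beck and Eldar [13] describe the fixed points of hard thresholding. Liu and Barber [14] find sharp condition number thresholds for thresholding operators over worst-case objectives. Our triangle is a discrete version of the zigzag of steepest descent [15], and our divergence argument adapts the monotonicity of the $\ell_p$ power method [16].

The results have three limitations.

- The bad starts in Theorems 4.2 and 4.4 depend on $A$. They exclude uniform guarantees like those in [1], but not convergence from a particular initializer.
- Theorem 4.4 does not cover line search, which is used for this objective in [17].
- The two parts of Theorem 4.4 differ by a factor of order $\log^2n$.

## 6 Proofs

From now on $p>1$, $q=2p$ and $q'=q/(q-1)$. A prime on $A$, or on a vector in $\mathbb R^m$, means that the first row or entry is deleted. Standard Gaussian facts used below can be found in [18].

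### 6.1 Formulas for gradients and their expected values

The gradient is
$$\nabla\mathcal L_p(z)=\frac1m\sum_i\psi(\langle a_i,z\rangle,\xi_i)\,a_i,\qquad \psi(u,\xi)=(|u|^p-|\xi|^p)|u|^{p-1}\operatorname{sgn}u .$$
When $z$ is understood, $\psi\in\mathbb R^m$ denotes the vector of these coefficients. Directly from the formula,
$$|\psi(u,\xi)|\le(|u|+|\xi|)^{q-1},\qquad \psi(u,\xi)\ge\tfrac12u^{q-1}\quad\text{if }u\ge2|\xi|. \tag{6.1}$$

For every $\delta>0$ there is $C_\delta$ such that
$$\big|\psi(\xi+\eta,\xi)-p|\xi|^{q-2}\eta\big|\le\delta|\xi|^{q-2}|\eta|+C_\delta|\eta|^{q-1}. \tag{6.2}$$
The case $\xi=0$ is immediate. Otherwise, homogeneity and oddness reduce the claim to $\xi=1$. There it follows from $\partial_u\psi(1,1)=p$ for small $\eta$, and from (6.1) for the remaining $\eta$.

Since $\mathbb E|\xi_1|^q=(q-1)\mathbb E|\xi_1|^{q-2}$, the expected Hessian at $x$ is
$$H=p\,\mathbb E\big[|\xi_1|^{q-2}a_1a_1^T\big]=c_p\big(I+(2p-2)xx^T\big),\qquad c_p=p\,\mathbb E|\xi_1|^{q-2}. \tag{6.3}$$
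For $\bar{\mathcal L}=\mathbb E\mathcal L_2$, Gaussian moments give
$$\nabla\bar{\mathcal L}(z)=(3\|z\|^2-1)z-2\langle x,z\rangle x. \tag{6.4}$$

### 6.2 Concentration bounds

A 1-Lipschitz function of a standard Gaussian vector $G\in\mathbb R^m$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. This applies to $\|G\|_q$, whose mean is at most $C_qm^{1/q}$.

For $k\le d$, all singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.

The upper bounds rest on the next lemma, which is proved in Appendix A.

**Lemma 6.1.** *For every $p>1$ and $\delta>0$ there are $r,C>0$ with the following property. Let $\mathcal C\ne\{0\}$ be a cone, let $T=\mathcal C\cap\mathcal B^n$, and suppose $m\ge C\omega(T)^{2p}$. With probability at least $1-C/m$,*
$$|\langle\nabla\mathcal L_p(x+h)-Hh,\,v\rangle|\le\delta\|h\|$$
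*for all $v\in T$ and all $h\in\mathcal C$ with $\|h\|\le r$.*

### 6.3 Projection identities

Let $z^+$ be the result of one step of size $\mu$ from $z$. Expanding the square shows that $z^+$ minimizes
$$w\mapsto\|w-z\|^2+2\mu\langle\nabla\mathcal L_p(z),w\rangle\quad\text{over }\mathcal K. \tag{6.5}$$
Put $v=z-\mu\nabla\mathcal L_p(z)$ and $d=v-x$. Since $\|z^+-v\|\le\|x-v\|$,
$$\|z^+-x\|^2\le2\langle z^+-x,d\rangle. \tag{6.6}$$

For hard thresholding, let $S$ be the set of $s$ retained coordinates, and let $S_x$ be a set of size $s$ containing the support of $x$. A subscript denotes restriction to a set of coordinates. We have
$$\|v_{S_x\setminus S}\|\le\|v_{S\setminus S_x}\|=\|d_{S\setminus S_x}\|,$$
so $\|x_{S_x\setminus S}\|\le\sqrt2\,\|d_{S\cup S_x}\|$. This gives Foucart's bound
$$\|z^+-x\|^2=\|d_S\|^2+\|x_{S_x\setminus S}\|^2\le3\|d_{S\cup S_x}\|^2. \tag{6.7}$$

### 6.4 The triangle (proof of Theorem 4.1)

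Choose a unit vector $e\perp x$. For an angle $\theta$, put $z_\pm=x+h_\pm$, where
$$h_\pm=r\big(\sin(\theta\pm\tfrac\pi6)\,x+\cos(\theta\pm\tfrac\pi6)\,e\big).$$
The triangle is equilateral with side $r$. Its descent cone consists of two rays, so $m_0\le(2/\sqrt{2\pi})^2<1$. With $\sigma=\sin\theta$ and $t_\pm=\langle x,h_\pm\rangle$,
$$\langle h_+,h_-\rangle=\tfrac12r^2,\qquad t_+t_-=r^2(\sigma^2-\tfrac14),\qquad t_++t_-=\sqrt3\,r\sigma .$$

Suppose that
$$\langle\nabla\mathcal L_p(z_+),h_-\rangle<0\quad\text{and}\quad\langle\nabla\mathcal L_p(z_-),h_+\rangle<0. \tag{6.8}$$
The points $x$ and $z_-$ are equally far from $z_+$. By (6.5), every positive step from $z_+$ therefore prefers $z_-$ to $x$. The same holds with the signs exchanged, and a zero step does not move. Thus (6.8) makes $\{z_+,z_-\}$ a trap.

Both quantities in (6.8) are averages of $m$ independent copies of a variable with finite variance. By Chebyshev's inequality, it suffices to make their means negative.

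For $p>2$, take $\theta=0$. By (6.2) and (6.3), both means equal
$$\langle Hh_+,h_-\rangle+o(r^2)=\tfrac12c_p(2-p)r^2+o(r^2)\qquad(r\to0).$$
This is negative after decreasing $r$ if necessary.

For $p=2$, formula (6.4) gives
$$\nabla\bar{\mathcal L}(z_\pm)=(2+6t_\pm+3r^2)h_\pm+(4t_\pm+3r^2)x .$$
Both means therefore equal
$$r^2+4t_+t_-+3r^2(t_++t_-)+\tfrac32r^4=r^2\big(4\sigma^2+3\sqrt3\,r\sigma+\tfrac32r^2\big).$$
The choice $\sigma=-3\sqrt3\,r/8$ makes this $-3r^4/16$. ∎

### 6.5 A trap created by one measurement (proof of Theorem 4.2)

We place exponentially many nearly orthogonal perturbations in a cluster beside $x$. Some of them are strongly aligned with $a_1$. From such a point, PWF either stays put or jumps to a point strongly aligned with $-a_1$.

**The constraint set.** Since $q-1>1$, we can fix $\epsilon\in(0,1/10]$ with
$$2(12\epsilon)^{q-1}\le\epsilon/4 .$$
Put $\delta=\epsilon^2/64$, $\rho=r/4$, $N=\lceil e^{\delta^2(n-2)/8}\rceil$ and $\kappa=\sqrt{2\log N}$.

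Choose a unit vector $e\perp x$ and unit vectors $v_1,\dots,v_N$, orthogonal to $x$ and $e$, with $|\langle v_i,v_j\rangle|\le\delta$ for $i\ne j$. For large $n$, normalized random sign vectors in this orthogonal complement work, by Hoeffding's inequality and a union bound. Define
$$w=\sqrt{1-5\rho^2}\,x+2\rho e,\qquad z_j=w+\rho v_j,\qquad \mathcal K=\{x,z_1,\dots,z_N\}.$$
The $z_j$ are unit vectors, and
$$\|z_i-z_j\|^2\le4\rho^2<5\rho^2\le\|z_i-x\|^2\le10\rho^2\le r^2. \tag{6.9}$$
The unit directions of the vectors $z_j-x$ are $0.3$-separated. Sudakov's inequality gives $m_0\ge cn$, and $m_0\le n$ always holds.

**The good event.** Choose the constant in $m\le cm_0^p$ so that $C_qm^{1/q}\le\delta\rho\kappa/2$. Write
$$\alpha_j=\langle a_1,v_j\rangle/\kappa,\qquad\beta_j=\|A'v_j\|_q/\kappa .$$
With probability at least $1-Ce^{-cn}$:

1. $\|Ax\|_q\le\delta\rho\kappa$ and $\|Aw\|_q\le\delta\rho\kappa$.
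2. $\alpha_j^2+\beta_j^2\le(1+2\delta)^2$ for every $j$.
3. There are indices $j_\pm$ with $\pm\alpha_{j_\pm}\ge1-2\delta$ and $\beta_{j_\pm}\le\delta$.

Item 1 is Gaussian concentration.

For item 2, the function $(G_1^2+\|G'\|_q^2)^{1/2}$ is 1-Lipschitz and has mean at most $\delta\kappa$ for large $n$. It exceeds $(1+2\delta)\kappa$ with probability at most $N^{-(1+\delta)^2}$. Now take a union bound over $j$.

For item 3, we have $\|v_i-v_j\|^2\ge2(1-\delta)$ for $i\ne j$. The Sudakov–Fernique inequality gives
$$\mathbb E\max_j(\pm\alpha_j)\ge(1-o(1))\sqrt{1-\delta}\ge1-\delta,$$
and concentration gives the first bound. The maximizing indices depend only on $a_1$, so concentration for $A'$ gives the second.

**The trap.** On this event we show that
$$\mathcal S=\{z_j:|\alpha_j|\ge\tfrac12,\ \beta_j\le\epsilon\}$$
is a trap. It is nonempty by item 3. Let $z_i\in\mathcal S$. Replacing $a_1$ by $-a_1$ does not change the loss, so we may assume $\alpha_i\ge1/2$.

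Item 1 gives $\langle a_1,z_i\rangle\ge\rho\kappa/4\ge2|\xi_1|$. By (6.1), the gradient coefficients at $z_i$ satisfy
$$\psi_1\ge\tfrac12(\rho\kappa/4)^{q-1},\qquad \|\psi'\|_{q'}\le(3\epsilon\rho\kappa)^{q-1}\le\tfrac\epsilon4\psi_1 .$$
The linear functional $\ell(v)=\langle\psi,Av\rangle/(\kappa\psi_1)$ is a positive multiple of $\langle\nabla\mathcal L_p(z_i),v\rangle$. Hölder's inequality and items 1–3 yield
$$|\ell(v_j)-\alpha_j|\le\tfrac\epsilon4\beta_j,\qquad|\ell(v_j)|\le2,\qquad\ell(v_{j_-})\le-1+3\delta,\qquad|\ell(x)|,|\ell(w)|\le2\delta\rho .$$
In particular, $\ell(z_{j_-})-\ell(x)\le\rho(-1+7\delta)<0$. By (6.5) and (6.9), every step from $z_i$ prefers $z_{j_-}$ to $x$.

The next iterate is therefore some $z_j$. By (6.5), the index $j$ maximizes $\langle v_i,v_j\rangle-\lambda\ell(v_j)$, where $\lambda\ge0$ is proportional to the step size. If $j=i$, we are done.

Otherwise, comparison with $i$ gives $\delta+2\lambda\ge1-2\lambda$, so $\lambda\ge1/5$. Comparison with $j_-$ then gives
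$$-\ell(v_j)\ge1-3\delta-2\delta/\lambda\ge1-13\delta .$$
Together with item 2, this shows
$$1-13\delta-\tfrac\epsilon4\beta_j\ \le\ |\alpha_j|\ \le\ \tfrac12(1+\alpha_j^2)\ \le\ 1+3\delta-\tfrac12\beta_j^2 .$$
Since $16\delta=\epsilon^2/4$, we obtain $(2\beta_j+\epsilon)(\beta_j-\epsilon)\le0$. Hence $\beta_j\le\epsilon$, and the first inequality gives $|\alpha_j|\ge1/2$. Thus $z_j\in\mathcal S$. ∎

### 6.6 Convergence analysis (proofs of Theorems 4.3 and 4.4(b))

Let $z=x+h\in\mathcal K$ with $\|h\|\le r$. Lemma 6.1 and (6.6) give
$$\|z^+-x\|\le2\|(I-\mu H)h\|+2\mu\delta\|h\| .$$

If $p<2$, take $\mu=1/(pc_p)$. By (6.3), $\|I-\mu H\|=1-1/p<1/2$, so a small $\delta$ gives a contraction.

If $\mathcal K$ consists of unit vectors, take $\mu=1/c_p$. Then $\langle x,h\rangle=-\|h\|^2/2$, so $\|(I-\mu H)h\|=(p-1)\|h\|^2$. Small $\delta$ and $r$ again give a contraction. Induction proves Theorem 4.3.

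For Theorem 4.4(b), apply Lemma 6.1 with $\delta=1/20$ to the cone of $2s$-sparse vectors. Its squared width is $O(s\log(en/s))$. Since $\|I-H/4\|=1/2$, inequality (6.7) gives
$$\|z^+-x\|\le\sqrt3\big(\tfrac12+\tfrac1{80}\big)\|h\|\le0.9\|h\|. \qquad ∎$$

### 6.7 The sparse barrier (proof of Theorem 4.4(a))

Take the support of $x$ to be $[s]=\{1,\dots,s\}$. Constants now depend only on $r$. Every probabilistic assertion below holds with probability tending to one as $s\to\infty$, uniformly over the allowed $m$ and $n$. We may assume $c\le1$, so that $m\le n$.

By (6.4), the Hessian of $\bar{\mathcal L}$ at $x$ is $2I+4xx^T$. Decrease $r\le1$ so that, whenever $\|z-x\|\le r$,
$$I\preceq\nabla^2\bar{\mathcal L}(z)\preceq8I,\qquad1\le3\|z\|^2-1\le3,\qquad\frac12\le\frac{2\langle x,z\rangle}{3\|z\|^2-1}\le2. \tag{6.10}$$

To build the fixed point, we delete true coordinates in a way that creates a large error in the first measurement. Minimizing the loss then puts substantial weight on false coordinates to cancel that error. Small steps cannot dislodge these coordinates.

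#### 6.7.1 Choice of the support

For a large constant $t$, put
$$V=\{j\le s:-2t\le a_{1j}\le t\},\qquad\Omega=[s]\setminus V .$$
Let $W$ consist of the first $|\Omega|$ indices $j>s$ with $a_{1j}\in[1,2]$. There are enough of them because $n\ge s^2$. Set
$$S=V\cup W,\qquad b=(a_1)_S,\qquad\nu=-\langle b,x\rangle/\sqrt s .$$
Then $|S|=s$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By the law of large numbers, $\|x_\Omega\|^2\to\Phi(-t)+\Phi(-2t)$ and $\nu\to\phi(t)-\phi(2t)$. We can thus fix $t\ge2$ and $c_0>0$ such that
$$c_0\le\|x_\Omega\|\le\frac r{12},\qquad c_0\le\nu\le\min\Big(\frac r{24},\frac1{32t}\Big),\qquad\frac s2\le\|b\|^2\le2s. \tag{6.11}$$
Also $\|a_1\|_\infty\le2\sqrt{\log n}$ and $\xi_1^4\le s$. We condition on such an $a_1$ through Section 6.7.4.

#### 6.7.2 An idealized minimizer

On $D=\{z\in\mathbb R^S:\|z-x\|\le r\}$ consider
$$F(z)=\bar{\mathcal L}(z)+\frac{\langle b,z\rangle^4}{4m}.$$
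This function is 1-strongly convex. Let $z^*$ be its minimizer.

The point $z^\circ=x_V+\nu\sqrt s\,b/\|b\|^2$ is orthogonal to $b$ and lies within $r/6$ of $x$. By (6.10),
$$\tfrac12\|z^*-x\|^2\le F(z^*)\le F(z^\circ)\le r^2/9 .$$
Thus $\|z^*-x\|\le r/2$, and $z^*$ is a stationary point of $F$ on $\mathbb R^S$. Write $u=\langle b,z^*\rangle$. Formula (6.4) gives
$$z^*=\alpha x_V+\lambda b,\qquad\alpha\in[\tfrac12,2],\qquad\lambda=\frac{-u^3}{m(3\|z^*\|^2-1)},\qquad u=-\alpha\nu\sqrt s+\lambda\|b\|^2 .$$

The last two equations force $u<0<\lambda$. Consequently $\lambda\le4\nu/\sqrt s$. If $m\le c_0^2s^2/768$, then
$$|u|^3\le3m\lambda\le12\nu m/\sqrt s\le(\nu\sqrt s/4)^3 .$$
It follows that $\lambda\|b\|^2\ge\nu\sqrt s/4$, so $\lambda\ge\nu/(8\sqrt s)$. This is the step that produces the scale $s^2$.

On $W$ we have $z_j^*\ge\lambda$. On $V$ we have $z_j^*\ge(\frac12-8t\nu)/\sqrt s\ge1/(4\sqrt s)$. Therefore
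$$\min_{j\in S}z_j^*\ge\frac{c_0}{8\sqrt s}. \tag{6.12}$$

#### 6.7.3 The empirical minimizer

Put $\varepsilon=(s/m)^{2/5}$. Then $m\varepsilon^2\ge s$, and the assumption $m\ge s\log^3n$ gives $\varepsilon\log s\to0$.

Let $f_z(a)=\frac14(\langle a,z\rangle^2-\langle a,x\rangle^2)^2$. The sets $\{a:f_z(a)>\theta\}$, for $z\in\mathbb R^S$ and $\theta\ge0$, are defined by one polynomial inequality of degree four in $s+1$ parameters. Such a class has VC dimension $O(s)$ [19]. The VC uniform law of large numbers [18, Section 8.3] and the bounded differences inequality now apply. They show that the empirical frequencies of these sets among $a_2,\dots,a_m$ are uniformly within $C\sqrt{s/m}$ of their probabilities.

Integrate over $0\le\theta\le M=(m/s)^{1/10}$, and use $\mathbb E(f_z-M)_+\le M^{-4}\mathbb Ef_z^5\le C\varepsilon$. This gives
$$\frac1m\sum_{i\ge2}f_z(a_i)\ge\bar{\mathcal L}(z)-C\varepsilon\qquad\text{for all }z\in D .$$
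At the fixed point $z^*$, Chebyshev's inequality gives the reverse bound with $+\varepsilon$. For the first row, use
$$(1-\varepsilon)u^4-\xi_1^4/\varepsilon\le(u^2-\xi_1^2)^2\le u^4+\xi_1^4\qquad(u\in\mathbb R).$$
Together these estimates yield
$$\mathcal L_2\ge(1-\varepsilon)F-C\varepsilon\ \text{ on }D,\qquad\mathcal L_2(z^*)\le F(z^*)+C\varepsilon .$$
By strong convexity of $F$, every minimizer $\hat z$ of $\mathcal L_2$ on $D$ satisfies $\|\hat z-z^*\|^2\le C\varepsilon$. For large $s$ it lies in the relative interior of $D$, and
$$(\nabla\mathcal L_2(\hat z))_S=0,\qquad\mathcal L_2(\hat z)\le1. \tag{6.13}$$

We next control each coordinate by symmetry. Let $U=\operatorname{span}(x_V,b)$. Draw an independent Haar orthogonal map $Q$ of $\mathbb R^S\cap U^\perp$, and extend it by the identity. It fixes $x$ and $a_1$ and preserves $D$.

Let $\zeta(A')$ be a measurable choice of minimizer that depends only on $A'x$ and the columns $A'_S$. Put $\hat z=Q\zeta(A'Q)$, which is again a minimizer for the original data. The matrix $A'Q$ is independent of $Q$. Hence the component of $\hat z$ orthogonal to $U$ is rotationally invariant in a space of dimension $s-2$. Its largest entry is at most $C\sqrt{(\log s)/s}$ times its length.

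By (6.11), the normalized vectors $x_V$ and $b$ have entries $O(1/\sqrt s)$, and their inner product is at most $1/2$ in absolute value. Every unit vector in $U$ therefore has entries $O(1/\sqrt s)$. Since $z^*\in U$,
$$\|\hat z-z^*\|_\infty\le C\sqrt{\varepsilon(\log s)/s}=o(1/\sqrt s).$$
With (6.12), this proves
$$\min_{j\in S}\hat z_j\ge\frac{c_0}{16\sqrt s}. \tag{6.14}$$

#### 6.7.4 The gradient outside the support

Now let $u=A\hat z$ and $\psi_i=(u_i^2-\xi_i^2)u_i$. By (6.13), $\sum_i(u_i^2-\xi_i^2)^2\le4m$. Since $\|\xi\|_4\le Cm^{1/4}$, it follows that $\|u\|_4\le Cm^{1/4}$ and $\|\psi\|_{4/3}\le Cm^{3/4}$. Hölder's inequality gives
$$|\langle\psi',A'v\rangle|\le Cm\qquad\text{for }v=b/\|b\|\text{ and }v=x_\Omega/\|x_\Omega\|. \tag{6.15}$$
Stationarity in the direction $b$ then gives $|\psi_1|\le Cm/\sqrt s$.

To bound $\|\psi'\|$, let $G$ be the restriction of $A'$ to $\mathbb R^S\cap b^\perp$. This is an $(m-1)\times(s-1)$ Gaussian matrix, and stationarity gives $G^T\psi'=0$.

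Put $k=\lfloor s/(100\log m)\rfloor$. There are at most $e^{s/100}$ sets $I$ of $k$ rows of $A'$. The singular value bound with deviation $\sqrt s/4$ gives, for all of them,
$$\sigma_{\min}(G_I^T)\ge\tfrac12\sqrt s,\qquad\|A'_{I,S}\|\le2\sqrt s .$$
Also $\|G\|\le3\sqrt m$.

Let $I$ index the $k$ largest entries of $|u'|$. Every other entry of $u'$ satisfies $u_i^2\le4s\|\hat z\|^2/k\le C\log m$. Therefore $\|\psi'_{I^c}\|^2\le Cm\log m$, and
$$\tfrac12\sqrt s\,\|\psi'_I\|\le\|G_I^T\psi'_I\|=\|G_{I^c}^T\psi'_{I^c}\|\le Cm\sqrt{\log m}.$$
We conclude that $\|\psi'\|\le Cm\sqrt{(\log m)/s}$.

For $j\notin S$, decompose the coordinate vector as
$$e_j=\theta_j\frac{x_\Omega}{\|x_\Omega\|}+d_j,\qquad d_j\perp x_\Omega .$$
Then $|\theta_j|\le C/\sqrt s$ and $\|d_j\|\le1$, and $d_j$ is orthogonal to both $\mathbb R^S$ and $x$. The vector $\psi$ is a function of $(Q,A'_S,A'x)$, so it is independent of $A'd_j$. A Gaussian union bound gives $|\langle\psi',A'd_j\rangle|\le2\sqrt{\log n}\,\|\psi'\|$ for all such $j$. Combining this with (6.15),
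$$|\partial_j\mathcal L_2(\hat z)|\le\frac1m\Big(|\psi_1a_{1j}|+Cm|\theta_j|+2\sqrt{\log n}\,\|\psi'\|\Big)\le\frac{C\log n}{\sqrt s}.$$

Let $\mu\le c/\log n$ with $c$ small. By (6.13) and (6.14), the vector $\hat z-\mu\nabla\mathcal L_2(\hat z)$ agrees with $\hat z$ on $S$ and has strictly smaller entries elsewhere. Hard thresholding returns $\hat z$. Finally, $\|\hat z\pm x\|\ge\|x_\Omega\|\ge c_0$.

#### 6.7.5 Divergence for larger steps

**Lemma 6.2.** *Let $z\ne0$ be $s$-sparse, with*
$$\|Az\|_4\ge2\|Ax\|_4\qquad\text{and}\qquad R:=\frac{\mu\|Az\|_4^4}{m\|z\|^2}\ge16 .$$
*Then $\theta:=\|z^+\|/\|z\|\ge11$ and $\|Az^+\|_4\ge\frac\theta2\|Az\|_4$.*

*Proof.* By Hölder's inequality, the gradient coefficients at $z$ satisfy
$$\langle\psi,Az\rangle\ge\tfrac34\|Az\|_4^4,\qquad\|\psi\|_{4/3}\le\tfrac54\|Az\|_4^3 .$$
Let $v=z-\mu\nabla\mathcal L_2(z)$. Hard thresholding satisfies $\|z^+\|\ge|\langle v,z\rangle|/\|z\|$, so $\theta\ge\frac34R-1\ge11$. It also satisfies $\|z^+\|^2=\langle z^+,v\rangle$, which gives
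$$\theta(\theta-1)\le\tfrac54R\,\frac{\|Az^+\|_4}{\|Az\|_4}.$$
The claim follows because $\theta-1\ge\frac34R-2\ge\frac58R$. ∎

The lemma shows that both $\|Az\|_4$ and $\|Az\|_4^4/\|z\|^2$ increase. Suppose its hypotheses hold at $z_0$ for some step size, and all steps taken are at least that large. Then the hypotheses hold at every iterate, and $\|z_\tau\|\ge11^\tau\|z_0\|$.

Put $k=\lfloor r^2s/2\rfloor$. Choose a set $J$ of $k$ indices $j>s$ with $a_{1j}\ge\frac12\sqrt{\log n}$. The number of such indices is binomial with mean $n^{7/8-o(1)}\gg s$, so this is possible. Define
$$\tilde z=s^{-1/2}\big(\mathbf 1_{[s-k]}+\mathbf 1_J\big).$$
This is an $s$-sparse unit vector within distance $r$ of $x$, and $\langle a_1,\tilde z\rangle\ge c\sqrt{s\log n}$. Hence $\|A\tilde z\|_4^4\ge c(s\log n)^2$, while $\|Ax\|_4^4\le4m\le4s^2$. For large $s$, Lemma 6.2 applies whenever $\mu\ge Cm/(s\log n)^2$. This completes the proof of Theorem 4.4. ∎

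## A Proof of Lemma 6.1

We use two published estimates.

**Chevet's inequality** [18, Section 8.7]. For $q\ge2$ and $T\subset\mathcal B^n$,
$$\mathbb E\sup_{v\in T}\|Av\|_q\le C_q\big(m^{1/q}+\omega(T)\big).$$

**Quadratic processes** ([20, Theorem 5.5], with the majorizing measure theorem). Let $b_i$ be independent copies of a vector satisfying $\|\langle b_1,v\rangle\|_{\psi_2}\le L\|v\|$ for all $v$. Let $0\in T_1\subset2\mathcal B^n$ and $t\ge1$. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in T_1}\Big|\frac1m\sum_i\langle b_i,v\rangle^2-\mathbb E\langle b_1,v\rangle^2\Big|\le CL^2(\theta+\theta^2),\qquad\theta=\frac{\omega(T_1)+t}{\sqrt m}. \tag{A.1}$$

A nonzero cone has $\omega(T)\ge1/\sqrt{2\pi}$. By increasing the constant in the lemma, we may therefore assume that $\omega(T)\le m^{1/q}$ and that both $m$ and $m/\omega^2(T)$ are as large as needed. Chevet's inequality and concentration give a constant $\Lambda=\Lambda(p)$ such that
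$$\sup_{v\in T\cup\{x\}}\|Av\|_q\le\Lambda m^{1/q}$$
with probability at least $1-C/m$.

Let $\widehat H=\frac pm\sum_i|\xi_i|^{q-2}a_ia_i^T$. Apply (6.2) with a parameter $\delta_1$, followed by Hölder's inequality. For $h\in\mathcal C$ with $\|h\|\le r$ and $v\in T$,
$$|\langle\nabla\mathcal L_p(x+h)-\widehat Hh,v\rangle|\le\Lambda^q\big(\delta_1+C_{\delta_1}r^{q-2}\big)\|h\| .$$
Since $q>2$, we can choose $\delta_1$ and then $r$ to make this at most $\delta\|h\|/2$.

It remains to show that $|u^T(\widehat H-H)v|\le\delta/2$ for $u,v\in T$. Split both matrices according to whether $|\xi_i|\le M$. By Hölder's inequality, the terms with $|\xi_i|>M$ contribute to $|u^T\widehat Hv|$ at most
$$p\Lambda^2\Big(\frac1m\sum_i|\xi_i|^q\,\mathbf 1_{\{|\xi_i|>M\}}\Big)^{1-2/q}.$$
By Chebyshev's inequality, the average in parentheses is at most twice its mean with probability at least $1-C_M/m$. That mean tends to zero as $M\to\infty$. The corresponding part of $H$ is bounded in the same way. Fix $M$ so that these two contributions total at most $\delta/4$.

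For the remaining terms, apply (A.1) to
$$b_i=\big(p|\xi_i|^{q-2}\mathbf 1_{\{|\xi_i|\le M\}}\big)^{1/2}a_i$$
on each of the sets $T+T$ and $T-T$, with $t=\sqrt{\log m}$. Both sets have width $2\omega(T)$. By polarization, the remaining contribution is at most $\delta/4$ once the constant in the lemma is large enough. ∎
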